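# The Weighted Generalized Regenerator Location Problem on Networks of Bounded Contact Dimension

Claude

*Autonomous unpublished manuscript*

The weighted generalized regenerator location problem (WGRLP) asks for a cheapest set of candidate sites at which to regenerate optical signals so that all terminals can communicate. Earlier polynomial-time polylogarithmic approximations for node costs do not cover even planar fiber networks, because the graph joining sites within optical reach can be dense. We introduce a Vapnik–Chervonenkis parameter of this graph, its *contact dimension* $\nu$. For $n$ nodes and $k$ terminal pairs we give a deterministic $O(\log^3 k)$-approximation that runs in time $n^{O(\nu)}$. The ratio improves to $O(\log^2 k)$ when all pairs share a terminal, a case that includes node-weighted group Steiner tree. Neither ratio depends on $\nu$. If the fiber network has no $K_r$ minor, then $\nu\le r-1$ for all edge lengths and every reach. The proof reduces node costs, at a constant loss, to a directed routing problem recently approximated by Belgi and Nutov. Under the Satisfiability Hypothesis, their hardness results give two converses for deterministic algorithms. The exponent $O(\nu)$ cannot be lowered to $O(\nu^{1-\epsilon})$. Moreover, a class of site graphs closed under induced minors and gluing at a node admits a polynomial-time polylogarithmic approximation exactly when it omits some split graph.

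*Keywords:* regenerator location; node-weighted group Steiner forest; approximation algorithms; VC dimension; induced minors

## 1. Introduction

Light in an optical fiber must be regenerated before it has traveled more than a distance $d_{\max}$, called the reach. Regenerators are expensive, only some locations can house them, and the price varies from one location to another. A planner therefore needs a cheap set of locations that still lets every two customers communicate.

Chen et al. (2015) formalized this task as the *generalized regenerator location problem* and also introduced its weighted version, the WGRLP. The input is a fiber network $G$ with $n$ nodes and positive edge lengths, a reach $d_{\max}$, a set $T$ of terminals, and a set $S$ of candidate sites with weights $w_v\ge0$. We seek a minimum-weight set $L\subseteq S$ such that any two terminals are joined by a chain of segments, each of length at most $d_{\max}$, whose intermediate endpoints lie in $L$.

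The weights change the nature of the problem. The WGRLP contains node-weighted group Steiner tree, for which a polynomial-time polylogarithmic approximation has now been ruled out under a standard hypothesis (Belgi and Nutov 2026b). Fiber networks, however, tend to be planar or nearly so, and one may hope that this restores a good guarantee. The difficulty is that the optimization takes place in the graph that joins sites within reach of each other. For planar $G$, this graph can contain arbitrarily large cliques and arbitrary induced forests.

**Our Contribution.** We identify a property of the fiber network that survives in the graph of sites. The contact dimension $\nu$ is the largest number of mutually nonadjacent connected sets of sites that single sites can touch in every possible pattern.

Our main result (Theorem 2) is a deterministic $O(\log^3k)$-approximation for the WGRLP in time $n^{O(\nu)}$, where $k$ counts the terminal pairs that need regeneration. The ratio is $O(\log^2 k)$ if these pairs share a terminal. The constants are absolute, and the ratios equal the best known polynomial-time ratios for the corresponding problems with edge costs. The algorithm is polynomial on every class of fiber networks that excludes a fixed minor. It is also polynomial when the graph of sites is a disk graph, excludes a fixed subdivision, or excludes a fixed split graph as an induced minor.

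Under the Satisfiability Hypothesis, we show that no deterministic polylogarithmic approximation has a substantially smaller exponent. Under the same hypothesis, we determine which classes of site graphs admit such an approximation in polynomial time, among those closed under induced minors and gluing at a node (Theorem 3).

**Organization of the Paper.** After a review of earlier work, §2 defines the contact dimension and bounds it for several families of networks. Section 3 transforms connected sets of sites into walks in a directed graph. Section 4 derives the approximation algorithm, §5 establishes its limits, and §6 concludes.

### 1.1. Related Literature

When every node is both a site and a terminal, one obtains the regenerator location problem of Chen et al. (2010), which has a logarithmic approximation through connected domination (Sen et al. 2010). For the general problem, Chen et al. (2015) give formulations, a branch-and-cut algorithm, and heuristics.

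The analogues of the WGRLP with edge costs are group Steiner tree and group Steiner forest. Polylogarithmic approximations for them are due to Garg et al. (2000) and Chekuri et al. (2011). Building on Hajiaghayi and Yun (2026), Belgi and Nutov (2026a) improved the ratios to $O(\log^2k)$ and $O(\log^3k)$ by means of an algorithm for directed submodular orienteering. We use that algorithm as a subroutine.

With node costs, polylogarithmic ratios are available in quasi-polynomial time (Naor et al. 2011). For group Steiner tree they are available in polynomial time on graphs of bounded treewidth (Chalermsook et al. 2017) and on planar graphs (Chekuri et al. 2024).

The closest work is Belgi and Nutov (2026b). Their Theorem 3 gives ratio $O(F\log^2k)$ for node-weighted group Steiner tree, where $F$ depends on the maximum degree or on an excluded minor or subdivision. Their Theorem 15 gives a polylogarithmic ratio when there are boundedly many distinct costs, or when a forest of subdivided stars is excluded as an induced subgraph. Neither theorem covers planar fiber networks with arbitrary costs. Each fixed class in their Theorem 3 has bounded contact dimension. On these classes we remove the factor $F$, but our running time has a class-dependent exponent and theirs does not. Our result does not imply their Theorem 15.

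Replacing a tree by a walk that remembers where it may return is the approach of Belgi and Nutov (2026b, §8). The new ingredient here is how this memory is compressed. Our counting argument adapts the proof by Pajor (1985) of the lemma of Sauer (1972) and Shelah (1972). We also use the standard long-path decomposition of a tree and a telescoping of ball sizes in the manner of Fakcharoenphol et al. (2004). Lemma 2 is related to known bounds on the VC dimension of balls in minor-free graphs (Chepoi et al. 2007, Bousquet and Thomassé 2015).

## 2. Preliminaries

### 2.1. The Site Graph

We use the communication graph model of Chen et al. (2015, §2.1), in which different segments of a route may overlap in $G$. The *site graph* $H$ has node set $S$, and two sites are adjacent if their distance in $G$ is at most $d_{\max}$. For a terminal $t$, let $A(t)$ be the set of sites within distance $d_{\max}$ of $t$.

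Two terminals at distance greater than $d_{\max}$ form a *not directly connected* (NDC) pair. A connected set in $H$ *serves* the pair $\{t,t'\}$ if it meets both $A(t)$ and $A(t')$. Thus $L$ is feasible exactly when every NDC pair is served by a component of $H[L]$.

We assume that the instance is feasible and denote its optimal value by OPT. Let $k\ge2$ be an upper bound on the number of NDC pairs. Logarithms are binary, and running times omit a fixed polynomial in the length of the input.

### 2.2. The Contact Dimension

A node *touches* a set $Q$ if it belongs to $Q$ or has a neighbor in $Q$. Two sets are *apart* if they are disjoint and no edge joins them. A family of sets is *shattered* if for each subfamily some node, called its *witness*, touches exactly the members of that subfamily.

**Definition 1.** The *contact dimension* $\nu=\nu(H)$ is the largest size of a shattered family of nonempty connected sets of $H$ that are pairwise apart. If this size is zero, we set $\nu=1$.

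**Lemma 1.** *We have $\nu(H)\le\max\{1,\log|S|\}$. Deleting nodes does not increase $\nu$, and adding one node increases it by at most one.*

*Proof.* A shattered family of $t$ sets needs $2^t$ witnesses. A family shattered in an induced subgraph is also shattered in $H$.

Now suppose that $t$ sets are shattered after a node $z$ is added. If one of them contains $z$, discard it and use only the witnesses that do not touch it. Otherwise discard any one set. Each remaining subfamily then has two witnesses, and one of them is not $z$. In both cases $t-1$ sets are shattered in $H$. □

### 2.3. Networks of Small Contact Dimension

Suppose that each site $a$ is located at a node of a network $G$ and has a radius $\rho_a\ge0$. The *ball graph* of these data joins $a$ and $b$ when $\operatorname{dist}_G(a,b)\le\rho_a+\rho_b$. The site graph is the ball graph with all radii equal to $d_{\max}/2$.

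**Lemma 2.** *If $G$ has no $K_r$ minor, where $r\ge2$, then every ball graph of $G$ has contact dimension at most $r-1$.*

*Proof.* Let $Q_1,\dots,Q_t$, with $t\ge2$, be connected, pairwise apart, and shattered. One site touches them all, so they lie in a single component of $G$. Assign each node $z$ of that component to the site $c\in\bigcup_jQ_j$ that minimizes $\operatorname{dist}_G(z,c)-\rho_c$, breaking ties by a fixed order. By the triangle inequality, every node on a shortest path from $z$ to $c$ is also assigned to $c$. Let $U_j$ be the set of nodes assigned to sites of $Q_j$.

Let $v$ be any site, and let $b\in\bigcup_jQ_j$ be equal or adjacent to $v$. If a node $z$ on a shortest path from $v$ to $b$ is assigned to $c$, then
$$\operatorname{dist}_G(v,c)\le \operatorname{dist}_G(v,z)+\operatorname{dist}_G(z,b)-\rho_b+\rho_c\le\rho_v+\rho_c .$$
Hence $c$ is equal or adjacent to $v$.

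Apply this observation first with $v,b\in Q_j$. Because the sets are apart, $U_j$ contains the locations of the sites of $Q_j$ and a path between any two adjacent ones. So $U_j$ is nonempty and connected.

Next let $v$ be the witness of $\{Q_i,Q_j\}$. The shortest paths from $v$ to a neighbor in each of these sets form a walk from $U_i$ to $U_j$ inside $U_i\cup U_j$. Some edge therefore joins $U_i$ and $U_j$. The sets $U_1,\dots,U_t$ form a $K_t$ minor, so $t\le r-1$. □

Planar fiber networks thus have $\nu\le4$. The same bound holds for intersection graphs of disks of arbitrary radii. To see this, join the centers of intersecting disks by straight segments and place nodes at the centers and crossings. The disk graph is a ball graph of the resulting planar network.

A *split graph* is a graph whose nodes can be partitioned into a clique and an independent set. An *induced minor* is obtained by deleting nodes and contracting edges.

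**Lemma 3.** *Let $p\ge3$.*

(a) *If $H$ has no induced star with $p$ leaves, then $\nu<p$.*

(b) *If $H$ contains no subdivision of $K_p$, then $\nu<\binom p2$.*

(c) *Let $J$ be a split graph partitioned into a clique of size $p$ and an independent set of size $q$. If $J$ is not an induced minor of $H$, then $\nu<\binom p2+q$.*

*Proof.* A node that touches two members of a pairwise apart family lies in no member. In (a), the witness of a whole family of $p$ sets would therefore have $p$ independent neighbors.

For (c), suppose that $\binom p2+q$ sets are shattered. Label them $Q_{ab}$, for the pairs $a<b$ of clique nodes of $J$, and $Q_u$, for the independent nodes $u$. For each clique node $a$, choose a witness $v_a$ that touches exactly the sets of the pairs containing $a$ and the sets $Q_u$ with $u$ adjacent to $a$. These witnesses are distinct and lie outside all the sets. Contract each $Q_{ab}$ into $v_a$, contract each $Q_u$ to a node, and delete everything else. The result is $J$.

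With $q=0$, the same witnesses and paths through the sets $Q_{ab}$ form a subdivision of $K_p$. This proves (b). □

Every split graph is an induced subgraph of one with $p\ge3$. Excluding any split graph as an induced minor therefore bounds $\nu$.

## 3. Transforming Connected Sets Into Directed Walks

A walk around a tree passes through a node once for each of its branches. With node costs, this can be far more expensive than the tree. We let the walk avoid the repeated charges by keeping a stack of nodes that it has already paid for. Storing their names could require quasi-polynomially many states. The stack will instead record which regions these nodes can still reach cheaply.

Throughout this section, $H$ has at most $n$ nodes, where $n\ge2$, and the weights are integers with $1\le w_v\le W$. We fix a root node $o$ and write $[m]=\{1,\dots,m\}$.

### 3.1. Summarizing the Contacts of a Node

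The regions that we use will overlap, whereas Definition 1 concerns sets that are apart. The next lemma overcomes this by allowing a summary to include a few extra regions.

**Lemma 4.** *Let $Q_1,\dots,Q_q$ be nonempty connected sets, each with a number $\delta_m$ called its scale. In polynomial time we can compute a set $\Theta(v)\subseteq[q]$ for every node $v$ so that the following hold.*

(i) *If $v$ touches $Q_m$, then $m\in\Theta(v)$.*

(ii) *If $m\in\Theta(v)$, then $v$ touches some $Q_a$ that has $\delta_a\le\delta_m$ and is not apart from $Q_m$.*

(iii) *For each $m$, the set $\Theta(v)\cap[m]$ takes at most $(2m)^{4\nu}$ values as $v$ varies.*

*Proof.* Say that two indices *conflict* if their sets are not apart. Each index conflicts with itself. Given an ordered list $U$ of indices and a node $v$, scan $U$ in order. Accept an index if $v$ touches its set and it conflicts with no index accepted earlier. Let $I_U(v)$ be the set of accepted indices. We first show that
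$$|\{I_U(v):v\in V(H)\}|\le(|U|+1)^\nu. \tag{1}$$

For a set $X$ of nodes, let $g(X,U)$ be the number of distinct sets $I_U(v)$ with $v\in X$. Let $\mathcal A(X,U)$ consist of the subsets of $U$ whose sets are pairwise apart and are shattered using witnesses in $X$. We claim that $g(X,U)\le|\mathcal A(X,U)|$, and we argue by induction on $|U|$. If $U$ is empty, both sides are one when $X\ne\varnothing$ and zero otherwise.

Let $a$ be the first index of $U$. Let $X_1$ be the set of nodes in $X$ that touch $Q_a$, and put $X_0=X\setminus X_1$. Obtain $U_0$ from $U$ by deleting $a$. Obtain $U_1$ by deleting every index that conflicts with $a$. The scanning rule gives
$$g(X,U)=g(X_0,U_0)+g(X_1,U_1).$$

Write $\mathcal A_i=\mathcal A(X_i,U_i)$. Every member of $\mathcal A_0\cup\mathcal A_1$ belongs to $\mathcal A(X,U)$ and omits $a$. If $Y\in\mathcal A_0\cap\mathcal A_1$, then no index of $Y$ conflicts with $a$, because $Y\subseteq U_1$. In addition, every pattern on $Y$ has one witness that touches $Q_a$ and one that does not. Hence $Y\cup\{a\}\in\mathcal A(X,U)$. It follows that
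$$|\mathcal A(X,U)|\ge|\mathcal A_0\cup\mathcal A_1|+|\mathcal A_0\cap\mathcal A_1|=|\mathcal A_0|+|\mathcal A_1|,$$
which proves the claim. Members of $\mathcal A(X,U)$ have at most $\nu$ elements, so (1) follows.

Now divide $[q]$ into blocks. For $j\ge0$, block $j$ consists of the indices $m$ with $2^{2^j}\le m+1<2^{2^{j+1}}$. List each block $U$ in order of nondecreasing scale. Put an index $m\in U$ into $\Theta(v)$ if it conflicts with some $a\in I_U(v)$ that has $\delta_a\le\delta_m$.

Property (ii) is immediate. If $v$ touches $Q_m$, then $m$ is either accepted or conflicts with an earlier accepted index, which gives (i). Finally, suppose that $m$ lies in block $j$. Then $\Theta(v)\cap[m]$ is determined by the accepted sets of blocks $0,\dots,j$. By (1), the number of possibilities is at most
$$\prod_{i=0}^{j}2^{\nu2^{i+1}}\le\bigl(2^{2^j}\bigr)^{4\nu}\le(m+1)^{4\nu}\le(2m)^{4\nu}. \qquad\square$$

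### 3.2. Ports

Give each edge $uv$ of $H$ the length $w_u+w_v$. Let $d$ be the resulting distance and let $B(c,\rho)=\{u:d(c,u)\le\rho\}$. Balls are connected. A connected set containing $u$ can be extended to contain $v$ at an extra weight of at most $d(u,v)$.

A *scale* is a power of two $\delta$ with $1\le\delta\le W$. For each scale, scan the nodes of weight at most $\delta$ in order of nonincreasing $|B(\cdot,\delta)|$. Select a node $c$ if $B(c,\delta)$ is disjoint from the radius-$\delta$ balls of the nodes selected before it. We call $p=(c,\delta)$ a *port*, with center $c_p=c$ and scale $\delta_p=\delta$, and we define
$$Q_p=B(c,2\delta),\qquad \operatorname{in}(p)=|B(c,\delta)|,\qquad \operatorname{out}(p)=|B(c,3\delta)|.$$
Every node of $Q_p$ has weight at most $2\delta$. By the selection rule, each node $x$ with $w_x\le\delta$ has a port $p$ of scale $\delta$ such that
$$x\in Q_p\quad\text{and}\quad |B(x,\delta)|\le\operatorname{in}(p). \tag{2}$$

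A port $p'$ is a *successor* of $p$ if
$$\delta_{p'}\le\delta_p/4,\qquad B(c_{p'},\delta_{p'})\subseteq B(c_p,3\delta_p),\qquad \operatorname{out}(p')\le\operatorname{in}(p). \tag{3}$$
We add a dummy port $p_0$ with scale $4W$ and $\operatorname{out}(p_0)=n$. Its successors are all the other ports. Number the successors $p'$ of each port in order of nonincreasing $\delta_{p'}\operatorname{in}(p')$.

**Lemma 5.** *Suppose that $p_i$ is successor number $m_i$ of $p_{i-1}$ for $i=1,\dots,h$. Then $\prod_{i=1}^h(2m_i)\le P$, where $P=4Wn^2$.*

*Proof.* Among the successors of a port $p$ that have a given scale, the balls $B(c_{p'},\delta_{p'})$ are disjoint, and their sizes sum to at most $\operatorname{out}(p)$. The possible scales sum to at most $\delta_p/2$. Hence the values $\delta_{p'}\operatorname{in}(p')$ of all successors sum to at most $\delta_p\operatorname{out}(p)/2$. The numbering then gives
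$$2m_i\le\frac{\delta_{p_{i-1}}}{\delta_{p_i}}\cdot\frac{\operatorname{out}(p_{i-1})}{\operatorname{in}(p_i)}.$$
Multiply these inequalities. The scale ratios telescope to at most $4W$. For $2\le i\le h-1$, the numerator $\operatorname{out}(p_i)$ is at most the denominator $\operatorname{in}(p_{i-1})$, by (3). At most two numerators remain, and each is at most $n$. □

For each port $p$, including $p_0$, apply Lemma 4 to the numbered sets $Q_{p'}$ of its successors, with their scales. Denote the resulting summaries by $\Theta_p(v)$.

**Lemma 6.** *Let $m\in\Theta_p(v)$, and let $p'$ be successor number $m$ of $p$. A connected set containing $v$ can be extended to contain $c_{p'}$ at an extra weight of at most $10\delta_{p'}$.*

*Proof.* By Lemma 4(ii), $v$ touches a set $Q_a$ that is not apart from $Q_{p'}$, where $a$ is a port with $\delta_a\le\delta_{p'}$. Move from $v$ to an equal or adjacent node of $Q_a$, and then to $c_a$. Continue to a node of $Q_a$ that touches $Q_{p'}$, then to an equal or adjacent node of $Q_{p'}$, and finally to $c_{p'}$. Each of the five moves adds weight at most $2\delta_{p'}$. □

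### 3.3. The State Graph

A *stack* is a possibly empty sequence $(m_1,\Theta_1),\dots,(m_h,\Theta_h)$ of the following kind. The indices define ports $p_1,\dots,p_h$ as in Lemma 5. For each $i$ there must be a node $v$ with
$$m_i\in\Theta_i=\Theta_{p_{i-1}}(v)\cap[m_i].$$
The *last port* of the stack is $p_h$, which is $p_0$ if the stack is empty.

A *state* is a pair $(\sigma,u)$, where $\sigma$ is a stack and the *position* $u$ is any node of $H$. The initial state consists of the empty stack and the root $o$.

The directed graph $D$ on the states has the four kinds of arcs in Table 1. There, $p$ is the last port of $\sigma$, and $(c_m,\delta_m)$ is successor number $m$ of $p$. A plus sign appends an entry to a stack.

**Table 1. Arcs of the State Graph**

| Arc | From | To | Condition | Length |
|---|---|---|---|---|
| Step | $(\sigma,u)$ | $(\sigma,v)$ | $uv\in E(H)$ | $w_u+w_v$ |
| Push | $(\sigma,v)$ | $(\sigma+(m,\Theta_p(v)\cap[m]),\,c_m)$ | $m\in\Theta_p(v)$ | $10\delta_m$ |
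| Switch | $(\sigma+(m',\Theta),\,u)$ | $(\sigma+(m,\Theta\cap[m]),\,c_m)$ | $m\in\Theta$ | $10\delta_m$ |
| Pop | $(\sigma+(m,\Theta),\,u)$ | $(\sigma,u)$ | none | $0$ |

**Theorem 1.** *For integer weights in $[1,W]$, the graph $D$ can be constructed in time $(nW)^{O(\nu)}$ without knowledge of $\nu$. It has the following properties.*

(a) *From any walk of length $\lambda$ that starts at the initial state, we can efficiently compute a connected set of weight at most $w_o+\lambda$ that contains all positions of the walk.*

(b) *For every connected set $K$ containing $o$, some closed walk through the initial state has length at most $168\,w(K)$ and includes every node of $K$ among its positions.*

*Proof.* We first count the stacks. The sum of $\prod_i(2m_i)^{-2}$ over all finite sequences of positive integers is $\sum_{h\ge0}(\pi^2/24)^h<2$. By Lemma 5, each index sequence of a stack contributes at least $P^{-2}$. There are thus at most $2P^2$ such sequences. By Lemmas 4(iii) and 5, each belongs to at most $P^{4\nu}$ stacks. Hence $D$ has at most $2nP^{4\nu+2}$ states. They can be listed by extending stacks one entry at a time.

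To prove (a), follow the walk while maintaining a connected set $L$, initially $\{o\}$, that contains all positions so far. We maintain the invariant that each stack entry $(m_i,\Theta_i)$ has a node $v_i\in L$ with $\Theta_i\subseteq\Theta_{p_{i-1}}(v_i)$. A step adds at most one node, whose weight is at most the arc length. A push takes the current position as the node of its new entry, and a switch keeps the node of the entry that it replaces. In both cases Lemma 6 connects the new position to $L$ for at most the arc length. A pop adds nothing.

To prove (b), take a spanning tree of $H[K]$ rooted at $o$. Let $\eta(x)$ be the largest node weight of a downward path starting at $x$, counting $x$ itself. At each nonleaf, call one child with the largest $\eta$ its *main* child, and call the others *side* children. The edges to main children partition $K$ into paths, and the path starting at $x$ has weight $\eta(x)$. Therefore
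$$\sum_{x\text{ a side child}}\eta(x)\le w(K). \tag{4}$$

A side child $x$ of $v$ is *short* if $w_v>32\eta(x)$. Tree edges that do not lead to a short child are *ordinary*. Edges to main children have total length at most $2w(K)$. Any other ordinary edge leads to a side child $x$ and has length at most $33\eta(x)$. By (4), the ordinary edges have total length at most $35w(K)$.

For a short child $x$, let $\delta(x)$ be the power of two with $4\eta(x)\le\delta(x)<8\eta(x)$. Then $w_x\le\delta(x)\le W$. Let $p(x)$ be a port of this scale that satisfies (2), and put $p(o)=p_0$.

Suppose that $x$ is the root or a short child, and that $x'$ is a short child properly below $x$. We claim that $p(x')$ is a successor of $p(x)$. This is immediate if $x=o$. Otherwise write $p(x)=(c,\delta)$ and $p(x')=(c',\delta')$. The parent of $x'$ has weight at most $\eta(x)$, so
$$\delta'<8\eta(x')<\eta(x)/4\le\delta/16 .$$
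We also have $d(x,x')\le2\eta(x)\le\delta/2$. Consequently,
$$B(c',3\delta')\subseteq B(x,\delta/2+5\delta')\subseteq B(x,\delta)\subseteq B(c,3\delta).$$
Together with (2), this gives all three conditions in (3) and proves the claim.

Let $x$ be the root or a short child, and let $\sigma$ be a stack with last port $p(x)$. We recursively construct a closed walk at $(\sigma,x)$ that visits the whole subtree of $x$. Using steps, traverse twice each edge of the component of ordinary edges that contains $x$.

At the first visit to a node $v$ that has short children, interrupt this traversal. The ports of those children are successors of $p(x)$ by the claim. The node $v$ touches their sets, so their indices belong to $\Theta_{p(x)}(v)$ by Lemma 4(i). Process the children in order of nonincreasing index. Enter the port of the first by a push and that of each later child by a switch. The order ensures that the required index is still on the stack. For each child $x'$, step from the center of $p(x')$ to $x'$ along a shortest path and make the recursive walk there. After the last child, pop and step to $v$. The walk is now at $(\sigma,v)$, and the traversal resumes.

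Apply this construction at the root. Ordinary edges contribute at most $70w(K)$. Reaching a short child $x$ costs at most $12\delta(x)<96\eta(x)$, for a total of at most $96w(K)$ by (4). The final step back to $v$ costs at most $2w_v$ and occurs at most once for each $v$. The total length is at most $168w(K)$. □

## 4. Approximation Algorithm

### 4.1. Meeting Half of a List of Sets

The following statement is the directed version of Belgi and Nutov (2026a, Theorem 1(i)), applied to the reward that counts the sets met.

**Proposition 1 (Belgi and Nutov).** *Suppose we are given a directed graph with nonnegative arc lengths, a root, a number $\lambda>0$, and a list of at most $k$ node sets. A deterministic polynomial-time algorithm finds a closed walk through the root of length $O(\lambda\log k)$. This walk meets at least half as many of the sets as any closed walk through the root of length at most $\lambda$.*

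We now return to arbitrary nonnegative weights.

**Lemma 7.** *Suppose we are given a site $o$, a budget $b\ge w_o$, and a list of at most $k$ sets of sites. In time $n^{O(\nu)}$ we can find a connected set that contains $o$ and has weight at most $\alpha b$, where $\alpha=O(\log k)$. It meets at least half as many of the listed sets as any connected set that contains $o$ and has weight at most $b$.*

*Proof.* Delete the sites of weight greater than $b$. By Lemma 1, this does not increase $\nu$. If $b=0$, return the component of $o$.

Otherwise put $w'_v=\max\{1,\lceil nw_v/b\rceil\}$, and build $D$ for these weights with $W=n$. Replace each listed set by the set of states whose position lies in it. A connected set $K$ with $o\in K$ and $w(K)\le b$ has $w'(K)\le2n$. By Theorem 1(b), it is covered by a closed walk of length at most $336n$.

Apply Proposition 1 with $\lambda=336n$, and then Theorem 1(a). We obtain a connected set that meets enough of the listed sets and has $w'$-weight $O(n\log k)$. Since $w_v\le bw'_v/n$, its original weight is $O(b\log k)$. □

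We use only the budgets $2^iw_v$ with $v\in S$ and $0\le i\le\lceil\log n\rceil$. For every nonempty set $K$ of sites, one of them lies in $[w(K),2w(K)]$, as is seen by taking $v$ heaviest in $K$.

### 4.2. Serving the NDC Pairs

To pass from single sets to pairs, we use the alternating requests of Belgi and Nutov (2026a, Corollary 8). We include the argument because their statement concerns edge costs. Let $q$ be the least power of two with $q\ge4k$.

**Algorithm 1.** Repeat the following steps while some NDC pair remains.

1. For each site $o$ and each budget $b\ge w_o$, run a *trial* of $q$ rounds. At the start of a trial, each remaining pair $\{t,t'\}$ requests one of $A(t)$ and $A(t')$.
2. In each round, apply Lemma 7 to the list of requests. Every pair whose request is met records a *hit* and changes its request to its other set.
3. Place the rounds of each trial, in order, at the leaves of a complete binary tree. Each internal node *offers* the union of the sets returned below it.
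4. Among all offers that serve a remaining pair, buy one with the least weight per remaining pair served. Remove the pairs that it serves.

**Theorem 2.** *The WGRLP has a deterministic $O(\log^3k)$-approximation that runs in time $n^{O(\nu)}$, where $\nu$ is the contact dimension of the site graph. If all NDC pairs share a terminal, ratio $O(\log^2k)$ can be attained within the same time bound. The constants in both ratios are absolute.*

*Proof.* Every offer is connected, because the sets returned in a trial share a site. Consider an iteration with $j$ remaining pairs. Assign each of them to a component of an optimal solution that serves it. At most $k$ components receive a pair. For each such component $K$, consider one trial with $o\in K$ and $w(K)\le b\le2w(K)$.

If $K$ receives $j_K$ pairs, then it meets at least $j_K$ requests in every round. Its trial therefore records at least $j_K/2$ hits per round. Together, these trials record at least $qj/2$ hits. At most $kj\le qj/4$ of them are the first hit of a pair in a trial.

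Charge every other hit to the lowest common ancestor of its round and the round of the pair's preceding hit. The offer at that node meets both sets of the pair, so it serves the pair. No pair charges the same node twice, since at most one interval between consecutive hits crosses the midpoint of that node. The offers of these trials thus serve at least $qj/4$ pairs, counted with multiplicity.

Each returned set appears in $\log q$ offers, so these offers have total weight at most $2\alpha q\log q\cdot\mathrm{OPT}$. The offer bought therefore costs at most $8\alpha\log q\cdot\mathrm{OPT}/j$ per pair served. Summing over the iterations gives total weight at most
$$8\alpha\log q\,\Bigl(1+\tfrac12+\dots+\tfrac1k\Bigr)\mathrm{OPT}=O(\log^3k)\,\mathrm{OPT}.$$
The algorithm calls Lemma 7 polynomially many times.

Now suppose that all NDC pairs contain the terminal $t_0$. Add to $H$ a node $o$ of weight zero whose neighborhood is $A(t_0)$. By Lemma 1, the contact dimension is at most $\nu+1$. It remains to find a connected set that contains $o$ and meets $A(t)$ for every NDC pair $\{t_0,t\}$.

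For each budget, apply Lemma 7 a total of $1+\lfloor\log k\rfloor$ times, always to the sets not yet met, and take the union. When $\mathrm{OPT}\le b\le2\,\mathrm{OPT}$, each call meets at least half of the remaining sets. The cheapest feasible union thus has weight $O(\log^2k)\,\mathrm{OPT}$. □

Lemmas 2 and 3 now give the following.

**Corollary 1.** *If the fiber network has no $K_r$ minor, the ratios of Theorem 2 are attained in time $n^{O(r)}$, for arbitrary lengths, reach, and weights. They are attained in polynomial time, with arbitrary sets $A(t)$, whenever the site graph*

- *is a ball graph of a network that excludes a fixed minor (in particular, a disk graph),*
- *excludes a fixed star as an induced subgraph,*
- *contains no subdivision of a fixed graph, or*
- *excludes a fixed split graph as an induced minor.*

## 5. Limits of Approximation

In node-weighted group Steiner tree, we seek a cheapest connected set in a graph $H$ that contains a root $s$ and meets groups $g_1,\dots,g_k$. To express this as a WGRLP, add a terminal $t_0$ adjacent to $s$. For each $i$, add a terminal $t_i$ adjacent to the nodes of $g_i$, and join $t_1,\dots,t_k$ into a clique. With unit lengths and $d_{\max}=1$, the site graph is $H$ and the NDC pairs are the pairs $\{t_0,t_i\}$. Thus the ratio $O(\log^2k)$ applies to this problem, and its lower bounds apply to the WGRLP.

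Halperin and Krauthgamer (2003) exclude a polynomial-time $O(\log^{2-\epsilon}k)$-approximation for group Steiner tree on trees, unless NP has quasi-polynomial Las Vegas algorithms. On a rooted tree, each edge cost can be moved to the lower endpoint. Trees have $\nu\le2$ by Lemma 3(b). Under their assumption, the exponent two in Theorem 2 is therefore optimal.

The *Satisfiability Hypothesis* (SH) states that satisfiability of CNF formulas of length $\ell$ cannot be decided in deterministic time $2^{O(\ell^{1-\epsilon})}$ for any fixed $\epsilon>0$. We use the following results of Belgi and Nutov (2026b, Theorems 1 and 2 and the construction in §6.1).

**Proposition 2 (Belgi and Nutov).** *Assume SH, and consider deterministic algorithms for node-weighted group Steiner tree on $n$ nodes with disjoint groups.*

(a) *For fixed $\gamma>0$ and $\beta\ge0$ with $\gamma+\beta<1$, none attains ratio $2^{(\log n)^\gamma}$ in time $n^{O((\log n)^\beta)}$.*

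(b) *None attains a polylogarithmic ratio in polynomial time, even on graphs of the following form. Disjoint cliques $C_\tau$ are indexed by the nodes of a rooted tree. The root $s$ is joined to the top clique. Every other clique $C_\tau$ is completely joined to a subset $X_\tau$ of its parent clique. All remaining nodes are leaves attached to clique nodes, and there are no other edges.*

A class of graphs is *closed under gluing* if identifying one node of a member with one node of a disjoint member always gives a member.

**Theorem 3.** *Assume SH, and consider deterministic algorithms for the WGRLP whose ratio is polylogarithmic in $n$.*

(a) *For every fixed $0<\epsilon<1$, no such algorithm runs in time $n^{O(\nu^{1-\epsilon})}$ on all instances.*

(b) *A minor-closed class of fiber networks admits such an algorithm with polynomial running time if and only if it omits some graph.*

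(c) *A class of site graphs closed under induced minors and gluing admits such an algorithm with polynomial running time if and only if it omits some split graph.*

*Proof.* Since $\nu\le\log n$, part (a) follows from Proposition 2(a) with $\beta=1-\epsilon$ and $\gamma=\epsilon/2$. Corollary 1 supplies the algorithms in (b) and (c). Proposition 2 gives the converse in (b).

For the converse in (c), suppose that the class contains every split graph. By gluing, it contains every connected graph whose blocks are split graphs. Take an instance from Proposition 2(b), restricted to the component of $s$. For each $\tau$ other than the top, delete the edges between $X_\tau$ and $C_\tau$, and add a node $z_\tau$ of weight zero adjacent to $X_\tau\cup C_\tau$.

A solution of the old instance becomes a solution of the new one when we add $z_\tau$ wherever it used a deleted edge. Conversely, removing the nodes $z_\tau$ from a new solution leaves a connected set of the old graph, because each $X_\tau\cup C_\tau$ was a clique. Both operations preserve the weight.

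Each $z_\tau$ is a cut node. Every block of the new graph is therefore either a pendant edge or consists of nodes from one clique $C_\tau$ together with pairwise nonadjacent nodes taken from $s$ and the added nodes. All blocks are split graphs, so the new graph belongs to the class. □

For example, let $J$ be 2-connected. The graphs without an induced minor $J$ are closed under gluing, because a 2-connected induced minor can always be found within one block. Induced minors of split graphs are split, so this class omits a split graph exactly when $J$ is one. Under SH, excluding $J$ thus gives a deterministic polynomial-time polylogarithmic approximation if and only if $J$ is a split graph.

## 6. Conclusions

On fiber networks that exclude a fixed minor, regenerator location with arbitrary site costs can be approximated in polynomial time within the ratios known for the corresponding edge-cost problems. The same holds for every class of site graphs of bounded contact dimension. This is a result about worst-case complexity: the state graph is far too large to compete with branch-and-cut in practice.

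Three questions remain. We have not shown that the exponent three in the general ratio is necessary. Our lower bound does not exclude a running time of the form $f(\nu)n^{O(1)}$. Finally, Theorem 3(c) assumes closure under gluing, and it would be interesting to classify all classes closed under induced minors.

## References

Belgi A, Nutov Z (2026a) Group Steiner tree and directed submodular orienteering. Preprint, arXiv:2612.31745.

Belgi A, Nutov Z (2026b) Superpolylogarithmic hardness and approximation algorithms for directed Steiner tree and node-weighted group Steiner tree. Preprint, arXiv:2612.31515.

Bousquet N, Thomassé S (2015) VC-dimension and Erdős–Pósa property. *Discrete Math.* 338(12):2302–2317.

Chalermsook P, Das S, Laekhanukit B, Vaz D (2017) Beyond metric embedding: Approximating group Steiner trees on bounded treewidth graphs. *Proc. 28th ACM-SIAM Sympos. Discrete Algorithms*, 737–751.

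Chekuri C, Even G, Gupta A, Segev D (2011) Set connectivity problems in undirected graphs and the directed Steiner network problem. *ACM Trans. Algorithms* 7(2):Article 18.

Chekuri C, Jain R, Kulkarni S, Zheng DW, Zhu W (2024) From directed Steiner tree to directed polymatroid Steiner tree in planar graphs. Preprint, arXiv:2407.01904.

Chen S, Ljubić I, Raghavan S (2010) The regenerator location problem. *Networks* 55(3):205–220.

Chen S, Ljubić I, Raghavan S (2015) The generalized regenerator location problem. *INFORMS J. Comput.* 27(2):204–220.

Chepoi V, Estellon B, Vaxès Y (2007) Covering planar graphs with a fixed number of balls. *Discrete Comput. Geom.* 37(2):237–244.

Fakcharoenphol J, Rao S, Talwar K (2004) A tight bound on approximating arbitrary metrics by tree metrics. *J. Comput. System Sci.* 69(3):485–497.

Garg N, Konjevod G, Ravi R (2000) A polylogarithmic approximation algorithm for the group Steiner tree problem. *J. Algorithms* 37(1):66–84.

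Hajiaghayi M, Yun C (2026) Tight approximation bounds for group Steiner tree and directed Steiner tree. Preprint, arXiv:2612.22610.

Halperin E, Krauthgamer R (2003) Polylogarithmic inapproximability. *Proc. 35th ACM Sympos. Theory Comput.*, 585–594.

Naor J, Panigrahi D, Singh M (2011) Online node-weighted Steiner tree and related problems. *Proc. 52nd IEEE Sympos. Foundations Comput. Sci.*, 210–219.

Pajor A (1985) *Sous-espaces $\ell_1^n$ des espaces de Banach* (Hermann, Paris).

Sauer N (1972) On the density of families of sets. *J. Combin. Theory Ser. A* 13(1):145–147.

Sen A, Banerjee S, Ghosh P, Murthy S, Ngo H (2010) Brief announcement: On regenerator placement problems in optical networks. *Proc. 22nd ACM Sympos. Parallelism in Algorithms and Architectures*, 178–180.

Shelah S (1972) A combinatorial problem; stability and order for models and theories in infinitary languages. *Pacific J. Math.* 41(1):247–261.
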